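\documentclass[a4paper,11pt]{article}
\usepackage[margin=2.5cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}
\DeclareMathOperator{\smax}{smax}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator*{\argmin}{arg\,min}
\newcommand{\e}{\mathbf{e}}

\title{On the contribution of the worse conditioned block to the convergence of alternating minimization: a sharp logarithmic law}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In this paper, it is determined how much the worse conditioned block contributes to the convergence of two-block alternating minimization in Banach spaces. The objective is the sum of a block-separable convex part and a convex part whose partial derivatives are Lipschitz continuous on the feasible set, with scaled constants $\ell_{\min}\le\ell_{\max}$. Known estimates credit the worse block with a progress proportional to $1/\ell_{\max}$. We prove that this block acts as if its constant were
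\[
 \ell_{\min}\Big(1+\frac14\ln\frac{\ell_{\max}}{\ell_{\min}}\Big).
\]
Improved rates follow under (i) quasi-strong convexity, (ii) quadratic functional growth, and (iii) plain convexity. One family of examples shows that all three rates are sharp to leading order, including the numerical constants, for every pair $\ell_{\min},\ell_{\max}$. For the Euclidean product norm, the optimal constant in the sublinear rate is found as well. It changes its form when the ratio of the two Lipschitz constants passes the value $7$.
\end{abstract}

\section{Introduction}

Alternating minimization is the two-block version of cyclic block coordinate descent: the objective is minimized exactly over one block of variables, then over the other, and so on~\cite{Bertsekas}. It is a standard decoupling technique for problems of the form
\begin{equation}\label{problem}
 \min\big\{H(x_1,x_2)\equiv f(x_1,x_2)+g_1(x_1)+g_2(x_2)\ \big|\ (x_1,x_2)\in\mathcal B_1\times\mathcal B_2\big\},
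\end{equation}
where all three functions are convex, $f$ is smooth on the feasible set, and $g_1,g_2$ model constraints or regularization.

The method needs only one well conditioned block. In Euclidean spaces, Beck and Tetruashvili~\cite{BT} and Beck~\cite{Beck} obtained rates that involve only the smaller of the Lipschitz constants $L_1,L_2$ of the partial derivatives of $f$. Both~\cite{Both} extended the analysis to Banach spaces and to relaxations of strong convexity, and observed that the other block contributes as well. With $\ell_i$ denoting $L_i$ scaled to the norm of the product space, the rates in~\cite{Both} are governed, to leading order, by
\begin{equation}\label{old}
 \frac1{\ell_{\min}}+\frac1{\ell_{\max}},\qquad \ell_{\min}:=\min\{\ell_1,\ell_2\},\quad\ell_{\max}:=\max\{\ell_1,\ell_2\}.
\end{equation}
A rate with the same structure was given by Tupitsa et al.~\cite{Tupitsa}. More recently, Kamri et al.~\cite{Kamri} computed numerical worst-case bounds for unconstrained smooth problems, and Park~\cite{Park} characterized the contraction factor for quadratic $f$ in Hilbert spaces.

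According to~\eqref{old}, the help of the worse block becomes negligible as soon as the blocks are unbalanced. It is natural to ask whether this is a property of the method or of the analysis: \emph{how much does the worse conditioned block really contribute?} We show that, under the assumptions of~\cite{Both}, the correct replacement of~\eqref{old} is
\begin{equation}\label{new}
 \frac1\Lambda:=\frac1{\ell_{\min}}+\frac1{\ell_{\min}\big(1+\frac14\ln(\ell_{\max}/\ell_{\min})\big)}.
\end{equation}
For instance, if $\ell_{\max}=10^6\,\ell_{\min}$, then the second term in~\eqref{old} is one millionth of the first, whereas in~\eqref{new} it is still $22$ percent. Our contributions are the following.
\begin{itemize}
 \item A descent estimate for a single half-step, in which the Lipschitz constant of the updated block enters only logarithmically once it exceeds that of the frozen block, cf.\ Section~\ref{s:am}.
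 \item Linear convergence with leading-order rates $1-\sigma/\Lambda$ under quasi-strong convexity and $1-\kappa/(4\Lambda)$ under quadratic functional growth, where $\sigma,\kappa$ are the respective moduli, cf.\ Sections~\ref{s:qsc} and~\ref{s:qg}.
 \item The error bound $2\Lambda R^2/k$ under plain convexity, where $R$ measures the initial level set, and a refinement for the Euclidean product norm, cf.\ Section~\ref{s:convex}.
 \item Examples showing that none of these leading constants can be improved, for any $\ell_1,\ell_2$, cf.\ Section~\ref{s:sharp}. In particular, both the logarithm and the factor $\frac14$ in~\eqref{new} are exact.
\end{itemize}
As in~\cite{Beck,Both}, Lipschitz continuity is required on the feasible set only. Drori~\cite{Drori} showed that such functions form a strictly larger class than the restrictions of globally smooth convex functions with the same constant. The logarithm is the exact price of this generality for alternating minimization, cf.\ Remark~\ref{r:log}. To our knowledge, a dependence of the type~\eqref{new} has not been observed before.

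\section{The two-block model problem}\label{s:problem}

We adopt the setting of~\cite{Both} for problem~\eqref{problem}.
\begin{itemize}
 \item[(P1)] $(\mathcal B_i,\|\cdot\|_i)$, $i=1,2$, are Banach spaces, with dual norms $\|\cdot\|_{i,\star}$.
 \item[(P2)] The product space carries a norm with $\|(x_1,x_2)\|^2\ge\beta_i\|x_i\|_i^2$ for some $\beta_i\ge0$, $i=1,2$.
 \item[(P3)] $g_1,g_2$ are proper and convex. The feasible set is $D:=\operatorname{dom}g_1\times\operatorname{dom}g_2$.
 \item[(P4)] $f:\mathcal B_1\times\mathcal B_2\to\mathbb R$ is convex, and Fr\'echet differentiable at every point of $D$.
 \item[(P5)] There are $L_1,L_2\in(0,\infty]$ such that, whenever $x,x'\in D$ differ in block $i$ only,
 \[
  \|\nabla_if(x')-\nabla_if(x)\|_{i,\star}\le L_i\|x_i'-x_i\|_i .
 \]
 At least one of the scaled constants $\ell_i:=L_i/\beta_i\in(0,\infty]$ is finite.
 \item[(P6)] The set $X$ of minimizers is non-empty. The optimal value is $H^\star$.
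\end{itemize}
Integration along a segment gives, for $x,x'$ as in (P5),
\begin{equation}\label{descent}
 f(x')\le f(x)+\langle\nabla_if(x),x_i'-x_i\rangle+\tfrac{L_i}2\|x_i'-x_i\|_i^2 .
\end{equation}

The results are expressed through the function
\[
 \Gamma(A,B):=\begin{cases}A,&A\le B,\\ B\big(1+\frac14\ln\frac AB\big),&A>B.\end{cases}
\]
With $\Gamma(A,0):=0$, it is continuous on $[0,\infty)^2$, positively homogeneous, and non-decreasing in both arguments. It is also concave, being the perspective of the concave function $\Gamma(\cdot,1)$. We set $\Gamma(A,\infty):=A$ and $\Gamma(\infty,B):=\infty$, and define
\[
 \hat\ell_1:=\Gamma(\ell_1,\ell_2),\qquad\hat\ell_2:=\Gamma(\ell_2,\ell_1),\qquad
 \Lambda(A,B):=\Big(\frac1{\Gamma(A,B)}+\frac1{\Gamma(B,A)}\Big)^{-1}.
\]
The \emph{effective constants} $\hat\ell_i$ satisfy $\ell_{\min}\le\hat\ell_i\le\ell_i$, and $\Lambda:=\Lambda(\ell_1,\ell_2)$ is the quantity in~\eqref{new}.

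\section{Alternating minimization and its descent properties}\label{s:am}

The method is well defined under the following assumption.
\begin{itemize}
 \item[(P7)] For every $x\in D$, the functions $H(\cdot,x_2)$ and $H(x_1,\cdot)$ attain their minima.
\end{itemize}
\textbf{Initialization:} Choose $x^0\in D$ with $x_2^0\in\argmin H(x_1^0,\cdot)$.\\
\textbf{General step:} For $k=0,1,\dots$, choose
\[
 x_1^{k+1}\in\argmin H(\cdot,x_2^k),\qquad x_2^{k+1}\in\argmin H(x_1^{k+1},\cdot).
\]
We write $x^{k+1/2}:=(x_1^{k+1},x_2^k)$ and $E^k:=H(x^k)-H^\star$. A \emph{half-step} $z\to z^+$ is either $x^k\to x^{k+1/2}$ or $x^{k+1/2}\to x^{k+1}$. Its updated block is denoted by $i$, its frozen block by $j$, and its decrease by $\Delta:=H(z)-H(z^+)\ge0$. Thus $z$ is optimal in block $j$, and $z^+$ is optimal in block $i$.

All upper bounds in this paper rest on the next lemma. Estimate~\eqref{classical} is of the kind used in~\cite{Beck,Both}; estimate~\eqref{key} is new.

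\begin{lemma}[Descent of a half-step]\label{l:key}
Assume \textup{(P1)--(P7)}. Let $z\to z^+$ be a half-step, let $w\in D$, and let $A\in[0,\infty)$, $B\in[0,\infty]$ satisfy $A\ge L_i\|z_i-w_i\|_i^2$ and $B\ge L_j\|z_j-w_j\|_j^2$. Then
\begin{align}
 H(z^+)-H(w)&\le(1-s)\big(H(z)-H(w)\big)+\tfrac A2s^2\qquad\text{for all }s\in[0,1],\label{classical}\\
 H(z^+)-H(w)&\le\sqrt{2\,\Gamma(A,B)\,\Delta}.\label{key}
\end{align}
In particular, if $\hat\ell_i<\infty$, then
\begin{equation}\label{key2}
 H(z^+)-H(w)\le\|z-w\|\sqrt{2\hat\ell_i\Delta}.
\end{equation}
\end{lemma}

\begin{proof}
Estimate~\eqref{key2} is~\eqref{key} with $A=\ell_i\|z-w\|^2$ and $B=\ell_j\|z-w\|^2$. For the other two estimates we may assume $A,B>0$, by continuity. Put $a:=H(z)-H(w)$ and $b:=H(z^+)-H(w)$, so that $\Delta=a-b$.

\emph{Step 1: Reduction to two variables.} Let $z(s,t)$ be the point with blocks $z_i+s(w_i-z_i)$ and $z_j+t(w_j-z_j)$, and define the convex function
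\[
 F(s,t):=f(z(s,t))+(1-s)g_i(z_i)+sg_i(w_i)+(1-t)g_j(z_j)+tg_j(w_j)-H(w).
\]
On $[0,1]^2$ it is differentiable and bounded below by $H(z(s,t))-H(w)$. Moreover, $F(0,0)=a$ and $F(1,1)=0$. The optimality properties of $z^+$ and $z$ give $F(s,0)\ge b$ and $F(0,t)\ge a$ for $s,t\in[0,1]$. Let
\[
 \varphi(s):=F(s,0),\qquad p(s):=-\varphi'(s),\qquad v(s):=-\partial_tF(s,0).
\]
Then $v(0)\le0$. Evaluating the tangent plane of $F$ at $(s,0)$ in the point $(1,1)$ yields
\begin{equation}\label{tangent}
 v(s)+(1-s)p(s)\ge\varphi(s)\ge b,\qquad s\in[0,1].
\end{equation}
In particular $p(0)\ge a$. By~\eqref{descent}, $b\le\varphi(s)\le a-as+As^2/2$, which is~\eqref{classical}.

For~\eqref{key} we may assume $b>0$. If $a\le A$, then $s=a/A$ gives $2A\Delta\ge a^2\ge b^2$. If $a>A$, then $s=1$ gives $b\le A/2\le\Delta$, and again $2A\Delta\ge b^2$. This settles the case $A\le B$. In the remaining case we divide $F$ by $B$, and thus assume $B=1<A$.

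\emph{Step 2: A differential inequality.} The function $p$ is non-increasing and $A$-Lipschitz, so $q:=-p'\in[0,A]$ almost everywhere. For $s,s',t\in[0,1]$, convexity and~\eqref{descent} give
\[
 \varphi(s)-p(s)(s'-s)-v(s)t\le F(s',t)\le\varphi(s')-v(s')t+\tfrac12t^2,
\]
and hence
\[
 \big(v(s')-v(s)\big)t\le\tfrac12t^2+\varphi(s')-\varphi(s)+p(s)(s'-s).
\]
The choice $t=|s'-s|$ shows that $v$ is Lipschitz continuous. At a point $s<1$ where $p$ and $v$ are differentiable, choose $t=\theta(s'-s)$ and let $s'\downarrow s$. This gives $2\theta v'\le\theta^2+q$ for every $\theta>0$, that is,
\begin{equation}\label{ode}
 v'\le\sqrt q\qquad\text{almost everywhere.}
\end{equation}

\emph{Step 3: Integration.} For $\lambda\in(0,b]$ define
\[
 \psi(u):=\begin{cases}u,&0\le u\le\lambda,\\ \lambda^2/u,&\lambda\le u\le\lambda\sqrt A,\\ (2\lambda\sqrt A-u)_+/A,&u\ge\lambda\sqrt A,\end{cases}
 \qquad\text{so that}\qquad\int_0^\infty\psi=\lambda^2\big(1+\tfrac12\ln A\big).
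\]
We claim that
\begin{equation}\label{young}
 2\min\{u,\lambda\}\sqrt q\le u+\psi(u)q\qquad\text{for all }u\ge0,\ q\in[0,A].
\end{equation}
For $u\le\lambda\sqrt A$ this is Young's inequality, since $u\psi(u)=\min\{u,\lambda\}^2$. For $u\ge c:=\lambda\sqrt A$, put $\tau:=\sqrt{q/A}\le1$. The right-hand side minus the left-hand side is then at least
$u+(2c-u)\tau^2-2c\tau=(1-\tau)\big(u(1+\tau)-2c\tau\big)\ge0$.

Let $s_1$ be the first zero of $p$, or $s_1:=1$ if $p$ has no zero, and let $m:=\min\{p,\lambda\}$. By~\eqref{ode} and~\eqref{young},
\begin{equation}\label{up}
 2\int_0^{s_1}mv'\,ds\le\int_0^{s_1}p\,ds-\int_0^{s_1}\psi(p)p'\,ds\le\Delta+\lambda^2\big(1+\tfrac12\ln A\big).
\end{equation}
To bound the same integral from below, note that $m(0)=\lambda$ and $m'\le0$. Where $m'\ne0$ we have $m=p$, and hence $v\ge b-m$ by~\eqref{tangent}. If $m(s_1)>0$, then $s_1=1$, and $v(s_1)\ge b$ by~\eqref{tangent}. Integration by parts therefore gives
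\begin{align*}
 \int_0^{s_1}mv'\,ds&=m(s_1)v(s_1)-\lambda v(0)-\int_0^{s_1}vm'\,ds\\
 &\ge m(s_1)b-\int_0^{s_1}(b-m)m'\,ds\ \ge\ \lambda b-\tfrac12\lambda^2 .
\end{align*}
Together with~\eqref{up}, this yields $\Delta\ge2\lambda b-2\lambda^2\Gamma(A,1)$. The choice $\lambda=b/(2\Gamma(A,1))$ proves~\eqref{key}.
\end{proof}

\begin{remark}[Origin of the logarithm]\label{r:log}
The middle branch of $\psi$ corresponds to the relative entropy $\lambda(t+\lambda)\ln((t+\lambda)/s)$. This function satisfies~\eqref{ode} with equality, and its second derivative in $t$ is at most $1$ precisely on the feasible side $t\ge0$.

The boundary is essential. If the blocks are Euclidean and \textup{(P4)--(P5)} hold on the whole space, then \cite[Lemma~2.2]{Kamri} states that
\[
 \|\nabla_jf(z)-\nabla_jf(z^+)\|_{j,\star}^2\le2L_j\big(f(z)-f(z^+)-\langle\nabla f(z^+),z-z^+\rangle\big).
\]
By the optimality conditions, the right-hand side is at most $2L_j\Delta$, and $H(z^+)-H(w)\le\langle\nabla_jf(z^+)-\nabla_jf(z),z_j-w_j\rangle$. So for this smaller class,~\eqref{key2} holds with $\ell_{\min}$ in place of $\hat\ell_i$. Section~\ref{s:sharp} shows that this fails under \textup{(P1)--(P7)}.
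\end{remark}

\section{Quasi-strongly convex case}\label{s:qsc}

In this section, the smooth part is assumed to be quasi-strongly convex, cf.~\cite{Necoara,Both}.
\begin{itemize}
 \item[(P8a)] There is $\sigma>0$ such that every $x\in D$ has a nearest point in $X$, and every such point $\bar x$ satisfies
 \[
  f(\bar x)\ge f(x)+\langle\nabla f(x),\bar x-x\rangle+\tfrac\sigma2\|x-\bar x\|^2 .
 \]
\end{itemize}
Here and in the next section, a factor with $\hat\ell_i=\infty$ is read as $1$.

\begin{theorem}[Linear convergence under quasi-strong convexity]\label{t:qsc}
Assume \textup{(P1)--(P7)} and \textup{(P8a)}. Then, for all $k\ge0$,
\[
 E^k\le\Bigg[\prod_{i=1}^2\bigg(1-\frac{\sigma}{\big(\hat\ell_i^{\,1/2}+\sigma^{1/2}\big)^2}\bigg)\Bigg]^kE^0 .
\]
\end{theorem}

\begin{proof}
Consider a half-step with $\hat\ell_i<\infty$. Let $E:=H(z)-H^\star$, $\rho:=\|z-\bar z\|$, and $w_\theta:=z+\theta(\bar z-z)$ for $\theta\in[0,1)$. By the triangle inequality, $\bar z$ is also a nearest point to $w_\theta$. Thus (P8a) at $w_\theta$ states that
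\[
 \frac{d}{d\theta}\,\frac{f(w_\theta)-f(\bar z)}{1-\theta}\le-\frac\sigma2\rho^2 .
\]
Integrating and using the convexity of $g_1,g_2$, we obtain $H(w_\theta)-H^\star\le(1-\theta)(E-\frac\sigma2\theta\rho^2)$. Now~\eqref{key2} with $w=w_\theta$ and Young's inequality give
\[
 \theta E-\Delta+\frac\sigma2\theta(1-\theta)\rho^2\le\theta\rho\sqrt{2\hat\ell_i\Delta}\le\frac\sigma2\theta(1-\theta)\rho^2+\frac{\theta\hat\ell_i\Delta}{\sigma(1-\theta)} .
\]
The choice $\theta=\big(1+(\hat\ell_i/\sigma)^{1/2}\big)^{-1}$ yields $E\le\big(1+(\hat\ell_i/\sigma)^{1/2}\big)^2\Delta$. Hence the half-step reduces the error by at least the $i$-th factor of the product.
\end{proof}

\subsection{Comparison to the literature}

The proof of \cite[Theorem~4.1]{Both} gives the factor $1-\sigma/\ell_i$ for the half-step in block $i$. In each half-step, the smaller of the two factors may be used. For the better block, they agree to leading order as $\sigma\to0$. For the worse block, the guaranteed relative decrease improves from $\sigma/\ell_{\max}$ to about $\sigma/\Gamma(\ell_{\max},\ell_{\min})$, which is an unbounded gain as $\ell_{\max}/\ell_{\min}\to\infty$. For a full iteration, the factor in Theorem~\ref{t:qsc} is $1-(1+o(1))\sigma/\Lambda$.

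\section{Convex case with quadratic functional growth}\label{s:qg}

Next, we assume only a growth condition on the objective.
\begin{itemize}
 \item[(P8b)] There is $\kappa>0$ such that $H(x)-H^\star\ge\frac\kappa2\dist(x,X)^2$ for all $x\in D$.
\end{itemize}

\begin{theorem}[Linear convergence under quadratic functional growth]\label{t:qg}
Assume \textup{(P1)--(P7)} and \textup{(P8b)}. Then, for all $k\ge0$,
\[
 E^k\le\Bigg[\prod_{i=1}^2\bigg(1-\frac{\kappa}{4\hat\ell_i+2\kappa}\bigg)\Bigg]^kE^0 .
\]
\end{theorem}

\begin{proof}
Consider a half-step with $\hat\ell_i<\infty$ and $E:=H(z)-H^\star>0$. Taking the infimum over $w\in X$ in~\eqref{key2} gives
\[
 E(E-2\Delta)\le(E-\Delta)^2\le2\hat\ell_i\dist(z,X)^2\Delta\le\frac{4\hat\ell_i}\kappa E\Delta .
\]
Thus $E\le(2+4\hat\ell_i/\kappa)\Delta$, and the assertion follows.
\end{proof}

The corresponding factors in \cite[Theorem~5.1]{Both} are $1-\kappa/(8\ell_i)$. The new ones are smaller whenever $\kappa<2\ell_i$, and their product is $1-(1+o(1))\kappa/(4\Lambda)$ as $\kappa\to0$.

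\section{Plain convex case}\label{s:convex}

Finally, no growth is assumed. Of the compactness hypothesis in~\cite{Beck,Both}, we need only the following consequence.
\begin{itemize}
 \item[(P8c)] $R:=\sup\{\|x-x^\star\|\mid H(x)\le H(x^0),\ x^\star\in X\}$ is finite.
\end{itemize}
In the proofs of this section, all errors that occur may be assumed positive, since the claims are trivial otherwise.

\begin{theorem}[Sublinear convergence]\label{t:convex}
Assume \textup{(P1)--(P7)}, \textup{(P8c)} and $E^0>0$. Then, for all $k\ge0$,
\[
 E^k\le\frac{2\Lambda R^2}{k+2\Lambda R^2/E^0}.
\]
\end{theorem}

\begin{proof}
Let $\gamma:=1/(2\ell_{\min}R^2)$ and $\gamma':=1/(2\Gamma(\ell_{\max},\ell_{\min})R^2)\in[0,\gamma]$. As in~\cite{BT,Both}, we track the reciprocal of the error. Since $\gamma+\gamma'=1/(2\Lambda R^2)$, it suffices to show that
\begin{equation}\label{recip}
 1/E^{k+1}-1/E^k\ge\gamma+\gamma'.
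\end{equation}
Within this iteration, let the half-step in the better block reduce the error from $a$ to $b$, and the other half-step from $a'$ to $b'$. In either order of the blocks, $b'\le a$.

We apply~\eqref{classical} to the better block, with $w\in X$ and $A=\ell_{\min}R^2$. If $a>A$, then $b\le A/2$. Hence $1/b-1/a\ge1/A=2\gamma$, and~\eqref{recip} follows. If $a\le A$, then $b\le a(1-\gamma a)$, while~\eqref{key2} gives $a'\ge b'(1+\gamma'b')$. Therefore
\[
 \Big(\frac1b-\frac1a\Big)+\Big(\frac1{b'}-\frac1{a'}\Big)\ge\frac\gamma{1-\gamma a}+\frac{\gamma'}{1+\gamma'b'}\ge\gamma+\gamma^2a+\gamma'-\gamma'^2b'\ge\gamma+\gamma'.\qedhere
\]
\end{proof}

\begin{remark}[Comparison to the literature]
The coefficient of $R^2/k$ is $8\min\{L_1,L_2\}$ in~\cite{Beck}, where $\beta_1=\beta_2=1$, and $4(1/\ell_1+1/\ell_2)^{-1}$ in \cite[Theorem~6.1]{Both}. The latter exceeds the optimal coefficient $2\Lambda$ by a factor between $2$ and $4$.
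\end{remark}

\subsection{The Euclidean product norm}

Assumption (P2) allows both blocks to be far from the solution at the same time. If
\begin{equation}\label{euclid}
 \|(x_1,x_2)\|^2=\|x_1\|_1^2+\|x_2\|_2^2,
\end{equation}
as in~\cite{BT,Beck}, the blocks have to share the radius $R$. The relevant constant is then
\[
 \Lambda_2:=\max_{0\le t\le1}\Lambda\big(tL_1,(1-t)L_2\big).
\]

\begin{theorem}[Sublinear convergence for the Euclidean product norm]\label{t:euclid}
Assume \textup{(P1)--(P7)}, \textup{(P8c)},~\eqref{euclid}, and $L_1,L_2<\infty$. Then, for all $K\ge1$,
\[
 E^{K+1}\le\frac{2\Lambda_2R^2}K+\frac{2\min\{L_1,L_2\}R^2(2+\ln K)}{K^2}.
\]
Moreover, $2\Lambda_2\ge(1/L_1+1/L_2)^{-1}$, with equality if and only if $\frac17\le L_2/L_1\le7$.
\end{theorem}

\begin{proof}
Fix $x^\star\in X$, let $d_i^k:=\|x_i^k-x_i^\star\|_i^2$, and put
\[
 \bar d_i:=\frac1K\sum_{k=1}^{K+1}d_i^k,\qquad\bar E:=\frac1K\sum_{k=1}^KE^k .
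\]
Then $\bar d_1+\bar d_2\le(1+1/K)R^2$. Theorem~\ref{t:convex} with $\beta_1=\beta_2=1$ gives $\bar E\le2\min\{L_1,L_2\}R^2(1+\ln K)/K$. By~\eqref{key}, a half-step that reduces the error from $a$ to $b$ satisfies $1/b-1/a\ge1/(2\Gamma(A,B)+b)$. Hence
\[
 \frac1{E^{k+1}}-\frac1{E^k}\ge\frac1{2\Gamma(L_1d_1^k,L_2d_2^k)+E^k}+\frac1{2\Gamma(L_2d_2^k,L_1d_1^{k+1})+E^k}.
\]
We sum over $k=1,\dots,K$. The inequality between the harmonic and the arithmetic mean, together with the concavity and monotonicity of $\Gamma$, yields
\[
 \frac1{KE^{K+1}}\ge\frac1{2\Gamma(L_1\bar d_1,L_2\bar d_2)+\bar E}+\frac1{2\Gamma(L_2\bar d_2,L_1\bar d_1)+\bar E}.
\]
For $\alpha,\alpha'\ge0$, the function $s\mapsto\big((\alpha+s)^{-1}+(\alpha'+s)^{-1}\big)^{-1}$ has derivative at most $1$. Thus
\[
 KE^{K+1}\le2\Lambda(L_1\bar d_1,L_2\bar d_2)+\bar E\le2\Lambda_2(1+1/K)R^2+\bar E,
\]
and the error bound follows from $\Lambda_2\le\min\{L_1,L_2\}$.

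The function maximized in the definition of $\Lambda_2$ is concave, as half the harmonic mean of two non-negative concave functions. At $t_0:=L_2/(L_1+L_2)$ its two arguments coincide, and its value is $\frac12(1/L_1+1/L_2)^{-1}$. For $A\le B$ we have
\[
 \Lambda(A,B)=\Lambda(B,A)=A\,\frac{4+\ln(B/A)}{8+\ln(B/A)}.
\]
At $A=B$, the one-sided derivatives of $\ln\Lambda$ with respect to the logarithms of the smaller and the larger argument are therefore $\frac78$ and $\frac18$. Consequently, $t_0$ is a maximizer if and only if $t_0\le7(1-t_0)$ and $1-t_0\le7t_0$.
\end{proof}

For ratios up to $7$, the leading constant is half of the one obtained in \cite[Section~6.1]{Both} for $g_1\equiv g_2\equiv0$, although non-smooth terms are allowed here. As the larger Lipschitz constant tends to infinity, $2\Lambda_2$ tends to $2\min\{L_1,L_2\}$.

\section{Sharpness of the rates}\label{s:sharp}

In this section, it is shown that the leading constants in all four convergence theorems are optimal.

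\begin{theorem}[Sharpness]\label{t:sharp}
Let $\ell_1,\ell_2\in(0,\infty]$ with $\ell_{\min}<\infty$, let $\varepsilon\in(0,1)$, and let $M>1$. In each of the following cases, there are arbitrarily large $K$ and problems satisfying \textup{(P1)--(P7)} with $\beta_i=1$ and $L_i=\ell_i$, for which $0<E^K\le E^0/M$ and
\begin{itemize}
 \item[(a)] \textup{(P8a)} holds with arbitrarily small $\sigma$, and $E^K\ge\exp\big(-(1+\varepsilon)K\sigma/\Lambda\big)E^0$;
 \item[(b)] \textup{(P8b)} holds with arbitrarily small $\kappa$, and $E^K\ge\exp\big(-(1+\varepsilon)K\kappa/(4\Lambda)\big)E^0$;
 \item[(c)] \textup{(P8c)} holds, and $E^K\ge(1-\varepsilon)\,2\Lambda R^2/K$.
\end{itemize}
For finite $L_1,L_2$, statement \textup{(c)} also holds with the norm~\eqref{euclid} and with $\Lambda_2$ in place of $\Lambda$. In all examples, $\mathcal B_1,\mathcal B_2$ are Euclidean spaces, $g_1,g_2$ are indicator functions of simplices, and the subproblems in the first $K$ iterations have unique solutions.
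\end{theorem}

Multiplying $f$ by a positive number leaves the iterates unchanged and scales $L_i$, $\sigma$, $\kappa$ and the errors alike. Furthermore, Lipschitz constants may be enlarged, and $\Lambda(1,\cdot)$ is continuous on $[1,\infty]$. It therefore suffices to fix $\omega\in(1,\infty)$ and to construct examples whose Lipschitz constants tend to $1$ and $\omega$. We write $z=(u,y)$, where $u$ is the better block and $y$ the worse one.

The objective will be a smoothed maximum of affine functions, on which each half-step moves to a new vertex of a simplex. The proof uses three lemmas. The first provides the smoothing profile, the second identifies the iterates, and the third bounds the Lipschitz constants.

\begin{lemma}\label{l:profile}
Let $\lambda:=1/(2\Gamma(\omega,1))$. There are smooth functions $r:[0,1]\to[\omega^{-1/2},1]$ with $r'>0$ for which
\[
 J:=\int_0^1\frac{S(\xi)}{r(\xi)}\,d\xi,\qquad\text{where }S(\xi):=\int_0^\xi r,
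\]
is arbitrarily close to $\lambda$.
\end{lemma}

\begin{proof}
Consider first $r=\omega^{-1/2}$ on $[0,\lambda]$, $r=\omega^{-1/2}\exp((\xi-\lambda)/\lambda)$ on $[\lambda,1-\lambda]$, and $r=1$ on $[1-\lambda,1]$. This function is non-decreasing, and it is continuous because $(1-2\lambda)/\lambda=\frac12\ln\omega$. On the three intervals, $S/r$ equals $\xi$, $\lambda$, and $\xi-1+2\lambda$. Hence $J=\frac12\lambda^2+\lambda(1-2\lambda)+\frac32\lambda^2=\lambda$. It remains to approximate $r$ uniformly by admissible functions.
\end{proof}

We fix such an $r$ and put $\zeta(\xi):=\xi-\frac12-S(\xi)/r(\xi)+J$. Then
\begin{equation}\label{zeta}
 \int_0^1\zeta=0,\qquad\zeta'=Sr'/r^2 .
\end{equation}

\paragraph{Parameters and norms.}
Fix a large even integer $P$. Let $h>0$ be sufficiently small, and $\eta:=\sqrt h$. Constants in $O(\cdot)$ may depend on $\omega,r,M,P$, but not on $h$ or on any index. In the three cases of the theorem, we set
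\[
 \text{(a)}\ \ \nu=2,\ h_k=h;\qquad\text{(b)}\ \ \nu=1,\ h_k=h;\qquad\text{(c)}\ \ \nu=1,\ h_k=ha_k .
\]
Here the positive levels $b_0>a_0>b_1>a_1>\cdots$ are defined by $a_{-1}=a_0=1$ and
\begin{equation}\label{levels}
 b_k=a_k(1+Jh_k),\qquad b_{k+1}=a_k(1-h_k/2),\qquad k\ge0.
\end{equation}
Let $n$ be the first index with $a_n\le1/(2M)$. For $0\le k\le n$ we have $1/(4M)\le a_k\le1$, so $h_k$ is of exact order $h$, and $n$ is of exact order $1/h$.

Both blocks are $\mathbb R^{n+1}$, with unit vectors $\e_0,\dots,\e_n$. Both $g_i$ are the indicator function of $\Sigma:=\{u\ge0\mid\sum_ku_k\le1\}$, so that $D=\Sigma\times\Sigma$. The block norm and the product norm are
\[
 \|u\|_\circ^2:=\sum_{k=0}^n\frac{a_k^\nu}{h_k}u_k^2,\qquad\|(u,y)\|:=\big(\|u\|_\circ^P+\|y\|_\circ^P\big)^{1/P}.
\]
Thus $\beta_1=\beta_2=1$. The dual of $\|\cdot\|_\circ$ is denoted by $\|\cdot\|_\star$, and the unweighted Euclidean norm by $|\cdot|$. Since all weights are of order $1/h$,
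\begin{equation}\label{convert}
 \text{a gradient Lipschitz constant $O(1/\eta)$ for $|\cdot|$ becomes $O(\eta)$ for $\|\cdot\|_\circ$.}
\end{equation}

\paragraph{The main part of the objective.}
We use the standard quadratic smoothing of the maximum~\cite{Nesterov},
\[
 \smax(t):=\max\Big\{\mu\cdot t+\tfrac\eta2\big(1-|\mu|^2\big)\ \Big|\ \mu\ge0,\ \textstyle\sum_k\mu_k=1\Big\}.
\]
It is convex and non-decreasing, and $\max t\le\smax t\le\max t+\eta/2$. Its gradient is the maximizing weight vector $\mu$. This vector is the projection of $t/\eta$ onto the probability simplex, so it is $1/\eta$-Lipschitz in $t$, and $\mu_k>0$ implies $t_k>\max t-\eta$. In particular, if one entry exceeds all others by at least $\eta$, then $\smax t$ equals this entry.

For $0\le k\le n$ and $\xi\in[0,1]$, define the following affine functions of $z=(u,y)$:
\begin{align*}
 U_k(z,\xi)&:=a_ku_k-a_kh_k\big(\xi-\tfrac12\big),\\
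 Y_k(z,\xi)&:=b_k-\frac{a_k(1-y_k)}{r(\xi)}-a_kh_k\chi_k(u)\zeta(\xi),\qquad\chi_k(u):=1-\sum_{l\ne k}\frac{a_lu_l}{a_{k-1}} .
\end{align*}
On $\Sigma$ we have $\chi_k\le1$ and $\chi_k=O(1)$. With $U:=\smax(U_0,\dots,U_n)$ and $Y:=\smax(Y_0,\dots,Y_n)$, let
\[
 N(z):=\int_0^1\max\{U(z,\xi),Y(z,\xi)\}\,d\xi,\qquad
 \Phi:=\begin{cases}N,&\nu=1,\\ \frac12(N_+)^2,&\nu=2.\end{cases}
\]
Both $N$ and $\Phi$ are convex on the whole space.

\begin{lemma}\label{l:path}
It holds that $N\ge0$ on $D$ and $N(0)\le\eta$. Moreover,
\[
 \min N(\cdot,\e_k)=N(\e_k,\e_k)=b_k\quad(k\le n),\qquad\min N(\e_k,\cdot)=N(\e_k,\e_{k+1})=a_k\quad(k<n).
\]
\end{lemma}

\begin{proof}
Integrating $U_k$ and $Y_k$ over $\xi$ and using~\eqref{zeta}, we obtain
\begin{equation}\label{minorants}
 N(u,y)\ge a_ku_k,\qquad N(u,y)\ge b_k-a_k(1-y_k)\int_0^1\frac{d\xi}{r(\xi)} .
\end{equation}
Let $z\in D$. If $u_l=0$, then $U_l=O(h)$. If $y_l=0$, then $Y_l\le O(h)$, because $r\le1$. This gives $N(0)\le\eta/2+O(h)\le\eta$. It also shows that $U=U_k$ and $Y=Y_l$ at $z=(\e_k,\e_l)$.

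At $(\e_k,\e_k)$ we have $\chi_k=1$ and $Y_k-U_k=a_kh_kS/r\ge0$, so $N=\int_0^1Y_k\,d\xi=b_k$. At $(\e_k,\e_{k+1})$ we have $\chi_{k+1}=0$ and $Y_{k+1}=b_{k+1}\le U_k$ by~\eqref{levels}, so $N=\int_0^1U_k\,d\xi=a_k$. Minimality and non-negativity follow from~\eqref{minorants}.
\end{proof}

\begin{lemma}\label{l:smooth}
The function $\Phi$ is differentiable at every point of $D$, with $|\nabla\Phi|=O(1)$. It satisfies \textup{(P5)} with the constants $1+O(\eta)$ in $u$ and $\omega+O(\eta)$ in $y$.
\end{lemma}

\begin{proof}
The matrix $(\partial Y_k/\partial u_l)$ has entries $O(h)$ and $O(1/h)$ rows and columns. The other blocks of the Jacobians of $(U_k)_k$ and $(Y_k)_k$ are diagonal and bounded. Hence both Jacobians have operator norm $O(1)$, and $|\nabla_uY|=O(\eta)$. It follows that $\nabla_zU$ and $\nabla_zY$ are $O(1)$, and $O(1/\eta)$-Lipschitz in $z$ for $|\cdot|$. By~\eqref{convert}, this curvature is negligible. The relevant curvature comes from the zeros of the $C^1$ function $W:=Y-U$.

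\emph{Step 1: Estimates at a zero of $W$.} We claim that $z\in D$ and $W(z,\xi)=0$ imply
\begin{equation}\label{tie}
 \partial_\xi W>0,\qquad N^{\nu-1}\frac{\|\nabla_uW\|_\star^2}{\partial_\xi W}\le1+O(\eta),\qquad N^{\nu-1}\frac{\|\nabla_yW\|_\star^2}{\partial_\xi W}\le\omega+O(\eta).
\end{equation}
Let $\mu$ be the weight vector of $U$ at $(z,\xi)$. Then $\bar h:=-\partial_\xi U=\sum_k\mu_ka_kh_k$ is of exact order $h$. By~\eqref{zeta},
\begin{equation}\label{dY}
 \partial_\xi Y_l=\frac{a_lr'}{r^2}\big(1-y_l-h_l\chi_l(u)S\big).
\end{equation}
If $1-y_l\ge\eta$ for all $l$, then $\partial_\xi W$ is bounded below by a positive multiple of $\eta$. Both quotients in~\eqref{tie} are then $O(h/\eta)=O(\eta)$, and the claim holds.

Otherwise, $1-y_l<\eta$ for some $l$. All other $Y_k$ are then at most $O(\eta)$, so $Y=Y_l=a_l+O(\eta)$ for every value of $\xi$. Since $U$ varies by $O(h)$ with $\xi$, we get $N(z)=a_l+O(\eta)$. Furthermore, $W(z,\xi)=0$ shows that
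\begin{equation}\label{active}
 \mu_k>0\quad\Longrightarrow\quad a_k\ge a_ku_k\ge a_l-O(\eta).
\end{equation}
In particular, $\bar h\ge(1-O(\eta))a_lh_l$. We next show that $\partial_\xi Y_l\ge-O(h\eta)$, distinguishing two cases.
\begin{itemize}
 \item If $\mu_k>0$ for some $k\ne l$, then~\eqref{active} gives $\chi_l(u)\le O(\eta)$. The bound follows from~\eqref{dY} and $y_l\le1$.
 \item If $\mu=\e_l$, then $U=U_l$, and~\eqref{active} gives $u_l=1-O(\eta)$, so $\chi_l(u)=1-O(\eta)$. After multiplication by $r/a_l$, the equation $Y_l=U_l$ reads
 \[
  1-y_l-h_lS=r\,(1-u_l)+O(h\eta).
 \]
 The bound follows from~\eqref{dY} and the constraint $u_l\le1$.
\end{itemize}
Thus $\partial_\xi W\ge(1-O(\eta))\bar h$. On the other hand, $\|\nabla_uY\|_\star=O(\eta\sqrt h)$, and by~\eqref{active} and $r^{-2}\le\omega$,
\begin{align*}
 \|\nabla_uU\|_\star^2&=\sum_k\mu_k^2a_k^{2-\nu}h_k\le(1+O(\eta))\,a_l^{1-\nu}\bar h,\\
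 \|\nabla_yW\|_\star^2&=r^{-2}a_l^{2-\nu}h_l\le(\omega+O(\eta))\,a_l^{1-\nu}\bar h .
\end{align*}
Since $N(z)=a_l+O(\eta)$, this proves~\eqref{tie}.

\emph{Step 2: Lipschitz constants.} Let $z\in D$. By~\eqref{tie}, $W(z,\cdot)$ has at most one zero, and there is $\tau(z)\in[0,1]$ with $W<0$ for $\xi<\tau(z)$ and $W>0$ for $\xi>\tau(z)$. By dominated convergence, the convex function $N$ is differentiable at $z$, with
\[
 \nabla N(z)=\int_0^{\tau(z)}\nabla_zU\,d\xi+\int_{\tau(z)}^1\nabla_zY\,d\xi=O(1).
\]
Let $z'\to z$ in $D$. If $W(z,\cdot)$ has no zero, then eventually $\tau(z')=\tau(z)$. Otherwise, the implicit function theorem gives
\[
 |\tau(z')-\tau(z)|\le\frac{|\langle\nabla_zW,z'-z\rangle|}{\partial_\xi W}+o(|z'-z|),
\]
with derivatives taken at $(z,\tau(z))$. (If the zero is an endpoint of $[0,1]$, extend $r$ smoothly and truncate the implicit function to $[0,1]$.) In both cases,
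\[
 \nabla N(z')-\nabla N(z)=-\big(\tau(z')-\tau(z)\big)\nabla_zW(z,\tau(z))+O(|z'-z|/\eta)
\]
for $z'$ close to $z$. On $D$ we have $\nabla\Phi=N^{\nu-1}\nabla N$, and the variation of the factor $N^{\nu-1}$ contributes only $O(|z'-z|)$. By~\eqref{convert} and~\eqref{tie}, the pointwise Lipschitz constant of $\nabla_u\Phi$ with respect to $u$ is therefore at most $1+O(\eta)$ at every point of $D$. That of $\nabla_y\Phi$ with respect to $y$ is at most $\omega+O(\eta)$. As $\Sigma$ is convex, these pointwise bounds imply (P5).
\end{proof}

It remains to add the growth properties and to remove ties in the subproblems.

\begin{proof}[Proof of Theorem~\ref{t:sharp}]
\emph{Step 1: Growth.} Let $c:=2^{-3/P}/\nu$ in cases (a) and (b), and $c:=2^{-3/P}/(4M)$ in case (c). With $\delta:=h^{1/4}$, define the convex functions
\[
 \Theta(z):=ch\|z\|^2,\qquad f_0:=\smax(\Phi-\delta,\Theta).
\]
The gradient of $\|\cdot\|^2$ is Lipschitz continuous in the weighted norm, with a constant depending only on $P$. Hence $\Theta$ has block Lipschitz constants $O(h)$, and $|\nabla\Theta|=O(1)$ on $D$. We have $\nabla f_0=\mu_1\nabla\Phi+\mu_2\nabla\Theta$, with weights that are $O(1/\eta)$-Lipschitz on $D$ for $|\cdot|$. By~\eqref{convert}, Lemma~\ref{l:smooth} remains valid for $f_0$. Moreover $f_0\ge\Theta$, and $f_0(0)=0$ since $\Phi(0)-\delta\le-\eta$.

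\emph{Step 2: The iterates.} Put $z^{(2k)}:=(\e_k,\e_k)$ and $z^{(2k+1)}:=(\e_k,\e_{k+1})$. At these two points, $\Phi\ge a_k^\nu/\nu$, whereas
\[
 \Theta\le ch\,2^{2/P}a_k^\nu/h_k\le2^{-1/P}a_k^\nu/\nu .
\]
So the inequality $f_0\ge\Phi-\delta$ is an equality there. By Lemma~\ref{l:path}, $z^{(2k)}$ minimizes $f_0$ with respect to $u$, and $z^{(2k+1)}$ minimizes $f_0$ with respect to $y$.

To make these minimizers unique, list the coordinates as $(t_0,\dots,t_{2n+1}):=(y_0,u_0,\dots,y_n,u_n)$, and define
\[
 Q(z):=\sum_{m=0}^{2n}8^{-m}\big((2t_m-t_{m+1})_+\big)^2,\qquad f:=f_0+hQ .
\]
The function $Q$ is convex and non-negative, it is $O(1)$ on $D$, and its gradient is $O(1)$-Lipschitz for $|\cdot|$. Thus Lemma~\ref{l:smooth} holds for $f$ as well.

At $z^{(m)}$, we have $t_m=t_{m+1}=1$ and all other coordinates vanish. The block in which $z^{(m)}$ minimizes $f_0$ is the one containing $t_{m+1}$. Within this block, the only non-zero partial derivative of $Q$ at $z^{(m)}$ is $\partial Q/\partial t_{m+1}\le-2\cdot8^{-m}+8\cdot8^{-m-1}<0$. By convexity, the vertex $t_{m+1}=1$ is the unique minimizer of $Q$ over $\Sigma$ in this block, and hence also of $f$.

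Consequently, alternating minimization runs through the points $z^{(m)}$ in order. We start it at $z^{(0)}$ if $y$ is the first block, and at $z^{(1)}$ otherwise. Properties (P1)--(P7) hold, with $X=\{0\}$ and $H^\star=0$. For $K:=n-1$ and $h\to0$,
\begin{equation}\label{errors}
 E^0=\frac1\nu+o(1),\qquad E^K=\frac{(2M)^{-\nu}}\nu+o(1).
\end{equation}
In particular, $0<E^K\le E^0/M$.

\emph{Step 3: The rates.} In cases (a) and (b), \eqref{levels} gives $(J+\frac12)hK=\ln(2M)+o(1)$. Hence, by~\eqref{errors},
\begin{equation}\label{logratio}
 \ln(E^0/E^K)=(1+o(1))\,\tfrac\nu2(2J+1)hK .
\end{equation}

In case (a), the convexity of $N$ gives $\langle\nabla\Phi,z\rangle\ge N(N-N(0))\ge2\Phi-O(\eta)$ on $D$. The functions $\Theta$ and $Q$ are positively homogeneous of degree two, and $f_0=\mu_1(\Phi-\delta)+\mu_2\Theta+\eta\mu_1\mu_2$. Therefore
\[
 \langle\nabla f(z),z\rangle-2f(z)\ge\mu_1\big(2\delta-O(\eta)\big)\ge0 .
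\]
It follows that $\langle\nabla f(z),z\rangle\ge f(z)+\Theta(z)$, which is (P8a) with $\sigma=2ch=2^{-3/P}h$. The right-hand side of~\eqref{logratio} equals $(1+o(1))2^{3/P}(2J+1)K\sigma$.

In case (b), the inequality $f\ge\Theta$ is (P8b) with $\kappa=2ch=2\cdot2^{-3/P}h$. The right-hand side of~\eqref{logratio} equals $(1+o(1))2^{3/P}(2J+1)K\kappa/4$.

In case (c), \eqref{levels} gives $1/a_{k+1}-1/a_k=(J+\frac12)h(1+O(h))$, so $(J+\frac12)hK=2M-1+o(1)$. Since $\|\cdot\|_\circ^2\le1/h$ on $\Sigma$, we have $R^2\le2^{2/P}/h$. By~\eqref{errors},
\begin{equation}\label{casec}
 \frac{KE^K}{R^2}\ge2^{-2/P}\Big(1-\frac1{2M}\Big)\frac2{2J+1}-o(1).
\end{equation}

By Lemma~\ref{l:profile}, $2J+1$ can be made arbitrarily close to $2\lambda+1=1/\Lambda(1,\omega)$. Enlarging $M$ only strengthens the assertion. Thus (a)--(c) follow by choosing first $r$, $P$ and $M$, and then $h$.

Finally, consider the norm~\eqref{euclid}, and let $t\in(0,1)$ attain the maximum defining $\Lambda_2$. Take the example of case (c) for the constants $tL_1$ and $(1-t)L_2$, and equip the blocks with the norms $\sqrt t\,\|\cdot\|_\circ$ and $\sqrt{1-t}\,\|\cdot\|_\circ$. The Lipschitz constants become $L_1$ and $L_2$, and~\eqref{euclid} gives $R^2\le1/h$. The computation leading to~\eqref{casec} then applies as before.
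\end{proof}

\section{Conclusions}

We have determined the leading-order worst-case behavior of two-block alternating minimization for objectives that are smooth on their feasible set. Under quasi-strong convexity, quadratic functional growth and plain convexity alike, the worse conditioned block enters through the effective constant $\ell_{\min}(1+\frac14\ln(\ell_{\max}/\ell_{\min}))$. This confirms the observation of~\cite{Both} that both blocks matter, and shows that the effect persists for very unbalanced problems. The worse block can at most halve the leading-order iteration count, but its contribution fades only logarithmically.

Two limitations should be noted. The linear rates are shown to be sharp only in the ill-conditioned limit $\sigma,\kappa\to0$, and the dimension of the examples grows with the number of iterations. No optimality is claimed for fixed moduli or in a fixed dimension.

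\end{document}
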